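# A KULLBACK-LEIBLER ORACLE INEQUALITY FOR GAUSSIAN MIXTURE MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis and Michel choose the number of components and the relevant variables of a Gaussian mixture by penalized maximum likelihood. They bound the Hellinger risk of the selected estimator by a Kullback-Leibler bias plus the penalty. We prove such a bound for the Kullback-Leibler risk itself, with no assumption on the true density and no additional power of $\ln n$. The leading constant does not depend on the sample size, the number of variables or the number of components. The penalty is explicit, and its main term is any multiple larger than one of the BIC penalty. We also determine the infimum of the leading constants that penalization can achieve: it is the ratio of the extreme admissible variances.

**Mathematics Subject Classification.** 62H30, 62G07.

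**Keywords and phrases.** Gaussian mixtures, variable selection, oracle inequality, Kullback-Leibler risk, Föllmer drift.

## Introduction

In model-based clustering, a mixture density is fitted to the data and each component is read as a cluster. When many variables are recorded, often only a few of them separate the clusters. Law *et al.* [17] and Raftery and Dean [22] therefore choose the variables together with the mixture. Such choices are usually made by penalizing the loglikelihood, following Akaike [1] and Schwarz [23].

Maugis and Michel [21] gave a non asymptotic analysis of this approach, based on the theory of Barron *et al.* [3] and Massart [20]. As they point out, their result is not a true oracle inequality: the risk is measured in Hellinger distance and the bias in Kullback-Leibler divergence. The Hellinger loss is bounded, so it gives no control of the expected loglikelihood of a new observation. The same is true of the Jensen-Kullback-Leibler loss used later by Cohen and Le Pennec [8].

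Several routes to the Kullback-Leibler loss are known. The inequality of Wong and Shen [24] requires a moment condition on likelihood ratios and costs a logarithmic factor. The bound of Ghosh *et al.* [14] for the nonparametric maximum likelihood estimator (MLE) of a location mixture also carries an extra logarithm. Jia *et al.* [15] and Lee and Ma [18] compare the two losses for location mixtures with identity variance and means in a ball of radius $M$. The dimension-free constant of [18] is of order $1+M^2$, which in the models of [21] grows linearly with the number of relevant variables. A Kullback-Leibler bound for a penalized fit of high-dimensional Gaussian mixtures appears in [16, Lemma B.1]. In these four works, the true density is itself a Gaussian mixture. Aubert *et al.* [2] prove general Kullback-Leibler oracle inequalities under tail conditions on the log-densities, with several extra powers of $\ln n$ in the unbounded case. Finally, the progressive mixtures of Catoni [6] and Yang [26] satisfy such inequalities with leading constant one. However, they average many densities and select neither clusters nor variables.

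In this paper, the penalized MLE is shown to satisfy a Kullback-Leibler oracle inequality for every true density, in all the models of [21]. No moment condition, extra power of $\ln n$ or dimensional factor is needed. The main tool is a dimension-free triangle inequality for the divergence from a Gaussian mixture.

Section 1 recalls the models and the theorem of [21]. The results are stated in Section 2 and discussed in Section 3. The risk bounds are proved in Appendix A, using the discretization tools of Appendix B and the Gaussian inequalities of Appendix C.

## 1. Model selection principles

### 1.1. Framework

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent, with unknown density $s$ on $\mathbb R^Q$. Fix $a>0$ and $0<\lambda_m\le\lambda_M$. A model is indexed by $m=(K,\mathbf v)$, where $K\ge1$ and $\mathbf v\subset\{1,\dots,Q\}$ has cardinality $\alpha\ge1$. Write $\Phi(\cdot|\mu,\Sigma)$ for the Gaussian density. The model $\mathcal S_m$ consists of the densities

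$$x\mapsto \Phi(x_{[\mathbf v^c]}|0,\omega^2I)\sum_{k=1}^Kp_k\Phi(x_{[\mathbf v]}|\mu_k,\Sigma_k),$$

where $p$ is a probability vector, $\mu_k\in[-a,a]^\alpha$ and $\omega^2\in[\lambda_m,\lambda_M]$. Allowing zero weights does not change the model, since components can be repeated. There are four collections.

- $[L_kB_k]$: the $\Sigma_k$ are diagonal with spectrum in $[\lambda_m,\lambda_M]$. The dimension is $D=K(2\alpha+1)$.
- $[L_kC_k]$: the $\Sigma_k$ are arbitrary with spectrum in $[\lambda_m,\lambda_M]$. Here $D=K\{1+\alpha+\alpha(\alpha+1)/2\}$.
- $[LC]$: the $\Sigma_k$ are equal, with spectrum in $[\lambda_m,\lambda_M]$. Here $D=K(1+\alpha)+\alpha(\alpha+1)/2$.
- $[LB_k]$: $\Sigma_k=\beta B_k$, where $\beta\in[\beta_m,\beta_M]$ and $B_k$ is diagonal with determinant one and spectrum in $[\lambda_m,\lambda_M]$. We set $D=K(2\alpha+1)$, which is at most $3/2$ times the dimension.

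For the first three collections, let $\lambda_-=\lambda_m$ and $\lambda_+=\lambda_M$. For the last one, let $\lambda_-=\lambda_m(1\wedge\beta_m)$ and $\lambda_+=\lambda_M(1\vee\beta_M)$. Each density is then a Gaussian mixture on $\mathbb R^Q$ whose variance matrices have spectrum in $[\lambda_-,\lambda_+]$. Put

$$\Lambda=\lambda_+/\lambda_-,\qquad \bar a=a/\sqrt{\lambda_-},\qquad A=22(\Lambda\vee\bar a).$$

Let $\mathcal V$ be a family of candidate subsets, of which $V_\alpha$ have cardinality $\alpha$. For ordered variables, $\mathbf v=\{1,\dots,\alpha\}$ and $V_\alpha=1$. For non-ordered variables, $V_\alpha=\binom Q\alpha$. The index $m$ ranges over any nonempty set $\mathcal M\subset\mathbb N^*\times\mathcal V$.

### 1.2. Non asymptotic model selection

Write $\mathrm{KL}(s,t)=\int s\ln(s/t)$ and $d_H(s,t)=\|\sqrt s-\sqrt t\|_2$, so that $d_H^2\le\mathrm{KL}$. Let $\mathrm{KL}(s,\mathcal S_m)=\inf_{t\in\mathcal S_m}\mathrm{KL}(s,t)$.

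The MLE $\hat s_m$ minimizes $\gamma_n(t)=-n^{-1}\sum_i\ln t(\mathbf y_i)$ over $\mathcal S_m$, and exists by compactness. The selected index $\hat m$ minimizes $\gamma_n(\hat s_m)+\mathrm{pen}(m)$ over $\mathcal M$. All minimizers are chosen measurably.

**Theorem 1.1** (Maugis and Michel [21, Theorems 2.2 and 2.3]). *Let $x_m=1$ for ordered variables, and $x_m=\frac12\ln\frac{8eQ}{(D-1)\wedge(2Q-1)}$ for non-ordered variables. There are absolute constants $\kappa_0$ and $C_0$ such that the condition*

$$\mathrm{pen}(m)\ge\kappa_0\frac Dn\Big\{x_m+2\mathcal A^2+\ln_+\frac{n}{D\mathcal A^2}\Big\}\tag{1.1}$$

*implies*

$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le C_0\Big[\inf_m\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\}+\frac2n\Big].$$

The quantity $\mathcal A$ is given by (A.1)–(A.3) of [21]. For fixed bounds on the parameters, $\mathcal A^2$ is of order $\ln(eQ)$. To obtain the same loss on both sides, [21] suggests assuming bounded densities on a compact support. Gaussian mixtures do not satisfy this assumption.

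## 2. Main results

### 2.1. A triangle inequality for Gaussian mixtures

The following inequality replaces the missing bound on likelihood ratios. It is proved in Appendix C.1.

**Theorem 2.1.** *Let $\phi$ be a Gaussian density with variance matrix $\Gamma$, and let $\varrho\ge1$. Let $t$ be a finite Gaussian mixture whose variance matrices are all $\succeq\Gamma/\varrho$. Then every density $u$ with $\mathrm{KL}(u,\phi)<\infty$ satisfies*

$$\Big|\sqrt{\mathrm{KL}(u,t)}-\sqrt{\mathrm{KL}(\phi,t)}\Big|\le\sqrt{\varrho\,\mathrm{KL}(u,\phi)}.$$

The bound does not involve the dimension, nor the means, weights or number of components of $t$.

### 2.2. Ordered and non-ordered variable cases

Define

$$L(m)=\frac D2\ln n+D\ln(AD)+\ln\big(V_\alpha\sqrt Q\big).$$

**Theorem 2.2.** *Consider any of the four collections. Let $\kappa>1$, and suppose that $\mathrm{pen}(m)\ge\kappa L(m)/n$ for all $m\in\mathcal M$. Then $\hat m$ exists. For all $n,Q\ge1$ and every density $s$,*

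$$\mathbb E\,\mathrm{KL}(s,\hat s_{\hat m})\le C\Lambda\Big(1+\frac{\ln A}{\kappa-1}\Big)\inf_{m\in\mathcal M}\Big\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)+(\Lambda+\bar a^2)\frac{K\alpha}n\Big\},\tag{2.1}$$

*where $C$ is an absolute constant. Moreover,*

$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le\frac{3\kappa}{\kappa-1}\inf_{m\in\mathcal M}\{\mathrm{KL}(s,\mathcal S_m)+8\,\mathrm{pen}(m)\}.\tag{2.2}$$

The proof is in Appendix A.1. We make three comments.

First, $K\alpha/n\le\mathrm{pen}(m)$. Hence (2.1) gives

$$\mathbb E\,\mathrm{KL}(s,\hat s_{\hat m})\le C(\Lambda,\bar a,\kappa)\inf_{m\in\mathcal M}\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\},$$

which has the same loss on both sides. For instance, take non-ordered variables and $\mathrm{pen}=\kappa L/n$. If $s\in\mathcal S_m$ and $D\le n$, the Kullback-Leibler risk is at most of order $\{D\ln n+\alpha\ln(eQ/\alpha)\}/n$.

Second, the penalty contains no unknown constant, and its main term is $\kappa$ times the BIC penalty. The term $D\ln Q$ in (1.1) is replaced by $\frac12\ln Q$ for ordered variables. For non-ordered variables one adds $\ln\binom Q\alpha$, the usual price of sparsity (compare [12]).

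Third, for fixed bounds on the parameters, $D\le3KQ^2$ shows that $L(m)$ is at most of order $D\{\ln(eQ)+\ln_+(n/D)+\ln K\}$. Only the term $\ln K$ is absent from (1.1). It is absorbed by the other two when $K\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. On such collections, (2.1) therefore also holds for the penalties (1.1), with a large enough multiplier.

### 2.3. Optimality of the constants

Unlike the Hellinger bound, (2.1) involves $\Lambda$ and $\bar a^2$. Neither can be removed.

**Theorem 2.3.** *Consider one of the collections $[L_kB_k]$, $[L_kC_k]$ or $[LC]$.*

*(i) For every $\epsilon>0$ there is $c=c(\epsilon,\Lambda,\bar a)$ with the following property. If $\mathrm{pen}(m)\ge c(Q+\ln n)^2L(m)/n$ on $\mathcal M$, then for every $s$,*

$$\mathbb E\,\mathrm{KL}(s,\hat s_{\hat m})\le(\Lambda+\epsilon)\inf_{m\in\mathcal M}\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\}.$$

*(ii) Let $\tilde m$ be any data-driven index. For all $n,Q\ge1$ and $0\le c<\Lambda$,*

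$$\sup_s\Big\{\mathbb E\,\mathrm{KL}(s,\hat s_{\tilde m})-c\sup_m\mathrm{KL}(s,\mathcal S_m)\Big\}=+\infty,$$

*where $s$ ranges over bounded, centered densities with compact support.*

*(iii) If $n\ge2$ and $a^2\ge16\lambda_M\ln(6nQ)$, there is $s\in\mathcal S_{(2,\{1,\dots,Q\})}$ such that every data-driven index $\tilde m$ satisfies*

$$\mathbb E\,\mathrm{KL}(s,\hat s_{\tilde m})\ge\frac{a^2Q}{256\,\lambda_Mn}.$$

By (i) and (ii), the infimum of the attainable leading constants is exactly $\lambda_M/\lambda_m$. By (iii), the logarithmic dependence on $a$ in Theorem 1.1 cannot persist for the Kullback-Leibler risk. The proof is in Appendix A.2.

## 3. Discussion

Theorem 2.2 shows that the mixture selected for clustering also predicts well in logarithmic loss. The estimator needs no truncation, averaging or lower bound on its weights, and the true density need not resemble a mixture.

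Some questions are not settled here. The constant $\Lambda+\epsilon$ is obtained only with the heavier penalty of Theorem 2.3(i). With the penalty of Theorem 2.2 and $\kappa\ge1+\ln A$, we obtain $\Lambda$ up to an absolute factor, which we have not optimized. We do not claim that the factor $\ln n$ is optimal: for location mixtures in Hellinger loss, local entropy bounds can remove it [10, 13]. When $K$ is nearly of order $n$, our penalty can exceed (1.1) through the term $D\ln K$. Finally, as in [21], the results concern exact maximizers of the likelihood and do not address their computation.

## A. Proofs of Theorems 2.2 and 2.3

Dividing the observations by $\sqrt{\lambda_-}$, we assume in all the appendices that $\lambda_-=1$, $\lambda_+=\Lambda$ and $a=\bar a$. Components are viewed as Gaussian densities on $\mathbb R^Q$. Their precision (inverse variance) matrices have spectrum in $[1/\Lambda,1]$.

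The enlarged model $\bar{\mathcal S}_m$ has the same form as $\mathcal S_m$, with means in $[-a-1,a+1]^\alpha$ and precision spectra in $[1/(2\Lambda),2]$. For $[LB_k]$, we also drop the volume constraint.

The letter $C$ denotes absolute constants, and $\mathbb P_n$ is the empirical measure. For a density $u$, we write $u(h)=\int hu$ and $u(G)=\int_Gu$. We repeatedly use the entropy inequality

$$u(h)\le\mathrm{KL}(u,t)+\ln t(e^h).\tag{A.1}$$

We also use the function $\zeta(z)=z-1+e^{-z}$, which satisfies

$$u\big(\zeta(\ln(u/t))\big)\le\mathrm{KL}(u,t),\qquad \zeta(z)\ge\max\Big\{z-1,\ -z-\frac12,\ \frac{z^2\wedge|z|}e\Big\}.\tag{A.2}$$

### A.1. Proof of Theorem 2.2

All densities of the models are bounded by one, so $\gamma_n\ge0$ on them. Only finitely many indices have a penalty below a given level. Hence $\hat m=(\hat K,\hat{\mathbf v})$ exists. Write $\hat s=\hat s_{\hat m}$, and let $\hat\alpha$ and $\hat D$ be the corresponding values of $\alpha$ and $D$.

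Fix $m=(K,\mathbf v)\in\mathcal M$ and $f=\sum_{k\le K}p_k\phi_k\in\mathcal S_m$, with all $p_k>0$. We may assume that $\Delta=\mathrm{KL}(s,f)$ is finite. By (A.1), $s$ then has a finite second moment. The log-densities of all enlarged models are bounded in absolute value by a common multiple of $1+|x|^2$, which justifies the integrations below. Put

$$\ell=\frac{\mathbb E L(\hat m)}n,\qquad \mathcal R=\Delta+\mathrm{pen}(m)+\frac6n.$$

Since $\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+\gamma_n(f)$, the number $\ell$ is finite. The definition of $\hat m$ gives

$$\mathbb E\,\mathbb P_n\ln(f/\hat s)\le\mathrm{pen}(m)-\kappa\ell.\tag{A.3}$$

**Step 1: an intermediate density.** Let $T\in\bar{\mathcal S}_{\hat m}$ be the random rounding of $\hat s$ given by Proposition B.3. Set $\Theta=(\hat m,T)$ and $\nu=\mathbb E[\mathbb P_n\mid\Theta]$. The entropy of $\Theta$ is at most $n\ell$, so Lemma B.1 gives $\mathbb E\,\mathrm{KL}(\nu,s)\le\ell$. As $\mathbb E\nu=s$,

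$$\mathbb E\,\mathrm{KL}(\nu,f)=\mathbb E\,\mathrm{KL}(\nu,s)+\Delta\le\ell+\Delta.\tag{A.4}$$

Since $T$ is a function of $\Theta$, (A.3) and (B.2) yield

$$0\le\mathbb E\,\mathrm{KL}(\nu,T)=\mathbb E\,\mathrm{KL}(\nu,f)+\mathbb E\,\mathbb P_n\ln(f/T)\le\mathcal R-(\kappa-1)\ell.\tag{A.5}$$

In particular, $\ell\le\mathcal R/(\kappa-1)$.

By (B.2) and Jensen's inequality, $d_H^2(T,\hat s)\le\mathrm{KL}(T,\hat s)\le74/n$. The triangle inequality along $s,\nu,T,\hat s$ gives $\mathbb E\,d_H^2(s,\hat s)\le3(\ell+\mathcal R+74/n)$. Since $L(m)\ge12$, this proves (2.2).

By (A.1) and (B.2), we also have

$$\mathrm{KL}(s,\hat s)=\mathrm{KL}(s,T)+s(\ln(T/\hat s))\le2\,\mathrm{KL}(s,T)+74/n.\tag{A.6}$$

**Step 2: the irrelevant variables.** Write $f=f_{\mathbf v}\otimes\phi_0$, where $\phi_0$ is the spherical Gaussian factor on $\mathbf v^c$. For a density $u$ with marginal $u_{\mathbf v}$ on $\mathbf v$, let $u^\circ=u_{\mathbf v}\otimes\phi_0$. If $\mathbf v^c$ is empty, let $u^\circ=u$. Then $\mathrm{KL}(u^\circ,f)\le\mathrm{KL}(u,f)$, and

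$$\mathrm{KL}(u,T)\le2\,\mathrm{KL}(u^\circ,T)+4\Lambda\,\mathrm{KL}(u,f),\qquad \mathrm{KL}(u^\circ,T)\le2\,\mathrm{KL}(u,T)+4\Lambda\,\mathrm{KL}(u,f).\tag{A.7}$$

Indeed, the conditional density $T(\cdot\mid x_{[\mathbf v]})$ is a Gaussian mixture. Its precision matrices are principal submatrices of those of $T$, hence $\preceq2I$. Apply Theorem 2.1 with $\varrho=2\Lambda$ to this mixture, to $\phi_0$ and to $u(\cdot\mid x_{[\mathbf v]})$. Squaring, integrating against $u_{\mathbf v}$ and using the chain rule gives (A.7).

It remains to bound $\mathrm{KL}(s^\circ,T)\le\Delta+s^\circ(g)$, where $g=\ln(f/T)$. Let $B$ be the power of two in $[13\Lambda\ln(en),26\Lambda\ln(en))$, and let $\mathcal B=\{8,16,\dots,B/2\}$. Then

$$g\le(g\wedge8)+(g-B)_++\sum_{b\in\mathcal B}b\,\mathbf 1_{g>b}.\tag{A.8}$$

The next three steps treat these three terms.

**Step 3: small values of $g$.** For every real $z$,

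$$e^{z\wedge8}-2+e^{-z}\le(e^4+1)^2(1-e^{-z/2})^2.$$

Since $f(e^{-g})=1$, it follows that

$$f(e^{g\wedge8})-1\le Cd_H^2(f,T)\le C\{\mathrm{KL}(\nu,f)+\mathrm{KL}(\nu,T)\}.$$

By (A.1), (A.4) and (A.5),

$$\mathbb E\,s^\circ(g\wedge8)\le C(\mathcal R+\ell).\tag{A.9}$$

**Step 4: large values of $g$.** Let $w_k=p_k\phi_k/f$ and $M_k=\mathrm{KL}(\phi_k,T)$. For a density $u$, put $u_k=uw_k/u(w_k)$. Since $u_k/\phi_k=(u/f)\,p_k/u(w_k)$,

$$\sum_ku(w_k)\,\mathrm{KL}(u_k,\phi_k)\le\mathrm{KL}(u,f).\tag{A.10}$$

The function $w_k$ depends only on $x_{[\mathbf v]}$. Set $\pi_k=s(w_k)=s^\circ(w_k)$ and $\hat\pi_k=\nu(w_k)$.

Let $Z_k=\ln(\phi_k/T)-2M_k$. Theorem 2.1 gives $u(Z_k)\le4\Lambda\,\mathrm{KL}(u,\phi_k)$ whenever the right-hand side is finite. Take $u$ proportional to $\phi_ke^{(Z_k\wedge z)/(4\Lambda)}$ and let $z\to\infty$. This shows that $\phi_k(e^{Z_k/(4\Lambda)})\le1$. Hence, by (A.1),

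$$s^\circ_k\big((Z_k-4\Lambda\ln n)_+\big)\le4\Lambda\{\mathrm{KL}(s^\circ_k,\phi_k)+1/n\}.$$

For each $k$ we have $g\le Z_k+2M_k+\ln(1/w_k)$. By the choice of $B$,

$$(g-B)_+\le(Z_k-4\Lambda\ln n)_++\ln_+\frac1{nw_k}+2\big(M_k-4\ln(en)\big)_+.$$

Multiply by $w_k$, sum over $k$ and integrate. Using (A.10) and $w\ln_+\frac1{nw}\le\frac1n$, we get

$$s^\circ\big((g-B)_+\big)\le4\Lambda\Big(\Delta+\frac1n\Big)+\frac Kn+2\sum_k\pi_k\big(M_k-4\ln(en)\big)_+.\tag{A.11}$$

We first bound a similar sum with the weights $\hat\pi_k$. Theorem 2.1 gives $M_k\le2\,\mathrm{KL}(\nu_k,T)+4\Lambda\,\mathrm{KL}(\nu_k,\phi_k)$. Since $\nu_k\le\nu/\hat\pi_k$,

$$\mathrm{KL}(\nu_k,T)\le\ln(en)+\ln_+\frac1{n\hat\pi_k}+\nu_k\big((\ln(\nu/T)-1)_+\big).$$

With (A.2) and (A.10), this yields

$$Y:=\sum_k\hat\pi_k\big(M_k-2\ln(en)\big)_+\le\frac{2K}n+2\,\mathrm{KL}(\nu,T)+4\Lambda\,\mathrm{KL}(\nu,f).$$

We now pass from $\hat\pi$ to $\pi$. Some index $l$ satisfies $M_l\le2\ln(en)+Y$. The components of $f$ share the factor $\phi_0$, so $\mathrm{KL}(\phi_k,\phi_l)\le(\Lambda+2a^2)\alpha$. Theorem 2.1 then gives, for every $k$,

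$$M_k\le2M_l+4\Lambda\,\mathrm{KL}(\phi_k,\phi_l)\le4\ln(en)+2Y+8\Lambda(\Lambda+a^2)\alpha.$$

Writing $\pi_k\le2\hat\pi_k+(\pi_k-2\hat\pi_k)_+$, we obtain

$$\sum_k\pi_k\big(M_k-4\ln(en)\big)_+\le4Y+8\Lambda(\Lambda+a^2)\alpha\sum_k(\pi_k-2\hat\pi_k)_+.$$

Finally, $(\pi_k-2\hat\pi_k)_+\le(\pi_k-\hat\pi_k)^2/\pi_k$. Since $\hat\pi_k=\mathbb E[\mathbb P_nw_k\mid\Theta]$, we have $\mathbb E(\pi_k-\hat\pi_k)^2\le\operatorname{Var}(\mathbb P_nw_k)\le\pi_k/n$. Inserting these bounds in (A.11) and using $K/n\le\mathcal R$ gives

$$\mathbb E\,s^\circ\big((g-B)_+\big)\le C\Lambda\Big\{\mathcal R+\ell+(\Lambda+a^2)\frac{K\alpha}n\Big\}.\tag{A.12}$$

**Step 5: intermediate values of $g$.** Comparing $s^\circ$ with $\nu^\circ$ through $\Theta$ would lose a factor $B$. At each level $b$, we use a coarser description of $T$ instead. We shall prove that

$$\mathbb E\sum_{b\in\mathcal B}b\,s^\circ(g>b)\le C\Lambda(\mathcal R+\ell\ln A).\tag{A.13}$$

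Note that $\sum_{b\in\mathcal B}b\le B$, that $BD\le52\Lambda L(m)$, and that $B\hat D\le52\Lambda L(\hat m)$. If $K>n$, then $B\le BD/n$ and (A.13) follows. Assume now that $K\le n$.

The densities $f$, $s^\circ$ and $\nu^\circ$ are invariant under permutations of the coordinates in $\mathbf v^c$. Apply to $T$ such a permutation, sending $\hat{\mathbf v}\setminus\mathbf v$ to the first elements of $\mathbf v^c$. This leaves the laws of $g$ under $s^\circ$ and $\nu^\circ$ unchanged. The permuted density lies in some $\bar{\mathcal S}_{m'}$, where $m'$ is determined by $(\hat K,\hat\alpha,\hat{\mathbf v}\cap\mathbf v)$.

If $\hat K\le n$, let $G_b$ and $E_b$ be the sets that Proposition B.4 associates with the permuted density. Otherwise, take both sets empty. In either case,

$$s^\circ(g>b)\le s^\circ(G_b)+s^\circ(E_b)+\hat D/n,\qquad \nu^\circ(G_b)\le\nu^\circ(g>b/4)+\nu^\circ(E_b).\tag{A.14}$$

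Since $f(E_b)\le e^{-2B}$, inequality (A.1) with $h=B\mathbf 1_{E_b}$ gives

$$B\,u^\circ(E_b)\le\mathrm{KL}(u,f)+1/n\qquad\text{for }u\in\{s,\nu\}.\tag{A.15}$$

Let $\Theta_b=(\hat K,\hat\alpha,\hat{\mathbf v}\cap\mathbf v,G_b)$, which is a function of $\Theta$. Its first three entries can be coded with length $(\hat K+\hat\alpha+\alpha)\ln2$. By Proposition B.4, its entropy satisfies

$$H(\Theta_b)\le D+C\,\mathbb E[\hat D]\ln(AB/b).$$

Since $\sum_{b\in\mathcal B}b\ln(AB/b)\le B\ln(4A)$,

$$\frac1n\sum_{b\in\mathcal B}b\,\{H(\Theta_b)+\mathbb E\hat D\}\le C\Lambda(\mathcal R+\ell\ln A).\tag{A.16}$$

Put $\chi(x)=\int\mathbf 1_{G_b}(x_{[\mathbf v]},z)\phi_0(z)\,dz$. Then $0\le\chi\le1$, and $u(\chi)=u^\circ(G_b)$ for every $u$. Let $\bar\nu=\mathbb E[\mathbb P_n\mid\Theta_b]$. From (A.1) and $e^{-\chi}\le1-\chi/2$, we get $s(\chi)\le2\bar\nu(\chi)+2\,\mathrm{KL}(\bar\nu,s)$. As $\chi$ is a function of $\Theta_b$, we have $\mathbb E\bar\nu(\chi)=\mathbb E\mathbb P_n\chi=\mathbb E\nu(\chi)$. Lemma B.1 therefore gives

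$$\mathbb E\,s^\circ(G_b)\le2\,\mathbb E\,\nu^\circ(G_b)+2H(\Theta_b)/n.\tag{A.17}$$

Lastly, $\sum_{b\in\mathcal B}b\mathbf 1_{g>b/4}\le8g\mathbf 1_{g>2}\le32(g-3/2)_+$. Write $g=\ln(\nu^\circ/T)-\ln(\nu^\circ/f)$ and apply (A.2) to both terms. This gives

$$\sum_{b\in\mathcal B}b\,\nu^\circ(g>b/4)\le32\{\mathrm{KL}(\nu^\circ,T)+\mathrm{KL}(\nu^\circ,f)\}.$$

By (A.4), (A.5) and (A.7), the right-hand side has expectation at most $C\Lambda(\mathcal R+\ell)$. Together with (A.14)–(A.17), this proves (A.13).

**Conclusion.** Combining (A.6)–(A.9), (A.12) and (A.13), we obtain

$$\mathbb E\,\mathrm{KL}(s,\hat s)\le C\Lambda\Big\{\mathcal R+\ell\ln A+(\Lambda+a^2)\frac{K\alpha}n\Big\}.$$

Use $\ell\le\mathcal R/(\kappa-1)$ and $6/n\le\mathrm{pen}(m)$, and take the infimum over $f$ and $m$. □

### A.2. Proof of Theorem 2.3

*Proof of (i).* Keep the notation $f,\Delta,\ell,\hat s$. Let $\kappa$ be the multiplier of $L(m)/n$ in the assumption, so that (A.3) holds. Fix $\delta\in(0,1/4]$. Below, $c$ denotes constants depending only on $\delta$, $\Lambda$ and $a$.

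All means have squared norm at most $a^2Q$. We can therefore choose $R^2=c(Q+\ln n)$ so large that $\int_{|x|>R}e^{-\delta|x|^2/(2\Lambda)}dx\le1/n$ and that every density $t$ of every model satisfies

$$(1-\delta)\frac{|x|^2}{2\Lambda}\le-\ln t(x)\le(1+\delta)\frac{|x|^2}2\qquad\text{for }|x|>R.\tag{A.18}$$

Set $g=\ln(f/\hat s)$, $h=g\mathbf 1_{|x|\le R}$ and $W=\frac12|x|^2\mathbf 1_{|x|>R}$.

Consider first the region $|x|>R$. We have $f(e^{(1-2\delta)W/\Lambda})\le1+1/n$, so (A.1) gives $s(W)\le\Lambda(\Delta+1/n)/(1-2\delta)$. In the next expectation, the deterministic term $\ln f$ cancels. Thus (A.18) yields

$$\mathbb E(s-\mathbb P_n)(g-h)\le\Big(1+\delta-\frac{1-\delta}\Lambda\Big)s(W)\le\frac{\Lambda-1+2\delta\Lambda}{1-2\delta}\Big(\Delta+\frac1n\Big).\tag{A.19}$$

On $\{|x|\le R\}$, all components lie between $e^{-cR^2}$ and $1$, so $|h|\le cR^2$. Writing $g=\ln(s/\hat s)-\ln(s/f)$ and using (A.2), we get

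$$s(h^2)\le cR^2\{\Delta+\mathrm{KL}(s,\hat s)\}.$$

Parametrize each model by its weights, means and precision entries. The parameter set is convex, and its coordinates are bounded by $1\vee a$. On $\{|x|\le R\}$, each partial derivative of $\ln t(x)$ is bounded by $e^{cR^2}$. Hence $h$ is within $1/n$, in uniform norm, of an element $h'$ of a net that depends only on $\hat m$ and has log-cardinality at most $cR^2L(\hat m)$. The entropy of $(\hat m,h')$ is then at most $cR^2n\ell$.

If $\theta\|h'\|_\infty\le1$, then $\ln s(e^{-\theta h'})\le-\theta s(h')+\theta^2s(h'^2)$. Lemma B.1 and (A.1) give

$$\mathbb E(s-\mathbb P_n)h'\le cR^2\ell/\theta+\theta\,\mathbb E\,s(h'^2).$$

Taking $\theta$ to be a small enough multiple of $R^{-2}$, we obtain

$$\mathbb E(s-\mathbb P_n)h\le cR^4\ell+\delta\{\Delta+\mathbb E\,\mathrm{KL}(s,\hat s)\}+4/n.\tag{A.20}$$

Now $\mathrm{KL}(s,\hat s)=\Delta+\mathbb P_ng+(s-\mathbb P_n)g$. If $\kappa\ge cR^4$, then (A.3), (A.19) and (A.20) give

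$$(1-\delta)\,\mathbb E\,\mathrm{KL}(s,\hat s)\le\Big(1+\delta+\frac{\Lambda-1+2\delta\Lambda}{1-2\delta}\Big)\Delta+\mathrm{pen}(m)+\frac cn.$$

After enlarging the constant in the penalty, the last term is at most $\delta\,\mathrm{pen}(m)$. It remains to take $\delta$ small in terms of $\epsilon$ and $\Lambda$. □

*Proof of (ii).* Let $s_0$ be the uniform density on the centered ball of radius $r=a\wedge\frac13$. For a unit vector $e_1$, $\delta\in(0,1)$ and $R>1$, put

$$s=(1-\delta)s_0+\frac\delta2\{s_0(\cdot-Re_1)+s_0(\cdot+Re_1)\}.$$

With probability at least $1-n\delta$, all observations fall in the centered ball. Work on this event, and apply Lemma B.2 to the MLE of any model.

The mean of a component with positive weight equals, on the relevant variables, a weighted average of the observations. Indeed, this average is feasible and is the unique unconstrained maximizer. The weighted scatter matrix $S$ about the mean thus satisfies $S\preceq4r^2I\prec I$.

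The concave function $\Omega\mapsto\ln\det\Omega-\operatorname{tr}(\Omega S)$ has gradient $I-S\succ0$ at $I$. Hence $I$ is its unique maximizer on $\{0\prec\Omega\preceq I\}$. Identity precisions are feasible in the three collections, so every component with positive weight has identity variance.

It follows that, on this event, $\mathrm{KL}(s,\hat s_{\tilde m})\ge\delta(R-2r)^2/2+\int s\ln s$. The last integral does not depend on $R$. On the other hand, $\Phi(\cdot|0,\Lambda I)$ belongs to every model, so $\sup_m\mathrm{KL}(s,\mathcal S_m)\le\delta R^2/(2\Lambda)+O(1)$ as $R\to\infty$. Choose $\delta$ with $(1-n\delta)\Lambda>c$, and let $R\to\infty$. □

*Proof of (iii).* Let $\mathbf e=(1,\dots,1)^\top$ and $s=(1-\frac1n)\Phi(\cdot|0,I)+\frac1n\Phi(\cdot|a\mathbf e,I)$. All observations lie in $[-a/2,a/2]^Q$ with probability at least $\frac14(1-2nQe^{-a^2/8})\ge\frac18$. On this event, as in (ii), so do the means of all components of $\hat s_{\tilde m}$ with positive weight.

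The half-space $G=\{x:\mathbf e^\top x\ge aQ\}$ then satisfies $\hat s_{\tilde m}(G)\le e^{-a^2Q/(8\Lambda)}$, while $s(G)\ge1/(2n)$. Apply (A.1) to $\theta\mathbf 1_G$, with $\theta=a^2Q/(8\Lambda)-\ln(2n)$. On the same event, this gives

$$\mathrm{KL}(s,\hat s_{\tilde m})\ge\frac{\theta-1}{2n}\ge\frac{a^2Q}{32\Lambda n}.\qquad\square$$

## B. Tools: discretization of mixture density families

### B.1. General principles

Let $H(\Theta)$ denote the Shannon entropy of a discrete random variable $\Theta$. Recall that $H(\Theta)\le\mathbb E\,l(\Theta)$ whenever $\sum_\theta e^{-l(\theta)}\le1$. The next lemma is standard in information-theoretic generalization bounds [5, 25].

**Lemma B.1.** *If $\Theta$ is discrete and $\nu=\mathbb E[\mathbb P_n\mid\Theta]$, then $\nu$ has a density and $\mathbb E\,\mathrm{KL}(\nu,s)\le H(\Theta)/n$.*

*Proof.* On $\{\Theta=\theta\}$ we have $\nu\le s/\mathbb P(\Theta=\theta)$. By convexity, $\mathbb E\,\mathrm{KL}(\nu,s)$ is at most the average of the mutual informations $I(\Theta;\mathbf y_i)$. Since the $\mathbf y_i$ are independent, the sum of these is at most $I(\Theta;\mathbf y_1,\dots,\mathbf y_n)\le H(\Theta)$. □

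The second lemma is the fixed point property of the EM algorithm [9]. It rests on Jensen's inequality in the form

$$\ln\frac{\sum_jc'_j}{\sum_jc_j}\ge\sum_j\frac{c_j}{\sum_lc_l}\ln\frac{c'_j}{c_j}.\tag{B.1}$$

**Lemma B.2.** *Write $\hat s_m=\sum_jq_j\psi_j$ and $w_{ij}=q_j\psi_j(\mathbf y_i)/\hat s_m(\mathbf y_i)$. Then $(q_j,\psi_j)_j$ maximizes $\sum_{i,j}w_{ij}\ln\{q'_j\psi'_j(\mathbf y_i)\}$ over the parameters $(q_j',\psi_j')_j$ of $\mathcal S_m$. In particular, $nq_j=\sum_iw_{ij}$.*

*Proof.* By (B.1), a larger value would give a larger likelihood. □

### B.2. Random rounding of the maximum likelihood estimator

Unbiased rounding cancels the first order error, so a mesh of order $n^{-1/2}$ is enough. This device is used for penalized likelihoods by Chatterjee and Barron [7]. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Proposition B.3.** *For each $m$, there is a deterministic set $\mathcal T_m\subset\bar{\mathcal S}_m$ with at most $2^{-D}e^{L(m)}/V_\alpha$ elements and the following property. For every sample, one can draw a random $T\in\mathcal T_m$ such that*

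$$\mathbb E_T\,\mathbb P_n\ln(\hat s_m/T)\le\frac6n\qquad\text{and}\qquad\ln\int\frac{T^2}{\hat s_m}\le\frac{74}n,\tag{B.2}$$

*where $\mathbb E_T$ denotes expectation over the draw.*

Since $D\ge K+\alpha$, we have $\sum_m|\mathcal T_m|e^{-L(m)}\le1$. Hence $H(\hat m,T)\le\mathbb EL(\hat m)$ when the proposition is applied to $\hat m$.

*Proof.* Write $\hat s_m=\sum_{j\le K}q_j\psi_j$, where $q_1$ is the largest weight. Let $\eta_j$ and $\Omega_j$ be the mean and the precision matrix of $\psi_j$.

*Small weights.* Let $J=\{j:q_j\ge1/(2nK)\}$ and $t_J=\sum_{j\in J}q_j\psi_j$. By Lemma B.2, the numbers $\epsilon_i=\sum_{j\notin J}w_{ij}$ have sum at most $1/2$. Therefore

$$n\,\mathbb P_n\ln(\hat s_m/t_J)=-\sum_i\ln(1-\epsilon_i)\le1.\tag{B.3}$$

*Other weights.* Let $N=\lceil\sqrt{2nK}\rceil$. For $j\in J$, the ratio $r_j=q_j/q_1$ lies in $[N^{-2},1]$. Round it at random to a neighbouring point $\tilde r_j$ of the grid $\{(i/N)^2:1\le i\le N\}$, in such a way that $\mathbb E_T\ln\tilde r_j=\ln r_j$. Then

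$$\tilde r_1=1,\qquad \frac{\tilde r_j}{r_j}\ge\frac14,\qquad\frac{(\tilde r_j-r_j)^2}{r_j\wedge\tilde r_j}\le\frac9{N^2}.$$

Set $\tilde q_j=\tilde r_j/\sum_{l\in J}\tilde r_l$ for $j\in J$, and $\tilde q_j=0$ otherwise. The inequality $\ln z\ge1-1/z$ gives

$$\mathbb E_T\tilde r_j-r_j=\mathbb E_T\{\tilde r_j-r_j-r_j\ln(\tilde r_j/r_j)\}\le\mathbb E_T\frac{(\tilde r_j-r_j)^2}{\tilde r_j}\le\frac9{N^2}.$$

Since $\sum_Jr_l\ge1$, Jensen's inequality yields

$$\mathbb E_T\ln(\tilde q_j/q_j)\ge-9K/N^2\ge-9/(2n)\qquad(j\in J).\tag{B.4}$$

Let $\bar q_j=r_j/\sum_Jr_l$. Under $\bar q$, the variable $\tilde r_j/r_j$ has mean at least $1/4$ and variance at most $9K/N^2$. Thus $\sum_J\tilde q_j^2/\bar q_j\le1+72/n$. Also $q_j\ge(1-\frac1{2n})\bar q_j$, so

$$\sum_{j\in J}\tilde q_j^2/q_j\le e^{73/n}.\tag{B.5}$$

*Components.* Put $\tau=1/(4\sqrt n)$. Round each free parameter, independently and without bias, to a neighbouring multiple of its mesh. The meshes are:

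- $\tau/\sqrt\alpha$ for the coordinates of the means;
- $\tau/(\Lambda\alpha)$ for the free entries of the precision matrices on $\mathbf v$;
- $\tau/(\Lambda\sqrt Q)$ for $\omega^{-2}$.

Shared parameters are rounded once, and $[LB_k]$ is treated as $[L_kB_k]$.

Let $\tilde\psi_j$ be the resulting Gaussian density, with parameters $\tilde\eta_j$ and $\tilde\Omega_j$. Put $\Xi_j=\Omega_j^{-1/2}(\tilde\Omega_j-\Omega_j)\Omega_j^{-1/2}$. Then

$$|\tilde\eta_j-\eta_j|\le\tau,\qquad\|\Xi_j\|\le\tau\le1/4,\qquad\|\Xi_j\|_F^2\le2\tau^2.$$

In particular, $T=\sum_j\tilde q_j\tilde\psi_j$ belongs to $\bar{\mathcal S}_m$. For every $x$, independence and unbiasedness give

$$\mathbb E_T\ln\frac{\tilde\psi_j(x)}{\psi_j(x)}=\frac12\mathbb E_T\big\{\ln\det(I+\Xi_j)-(\tilde\eta_j-\eta_j)^\top\Omega_j(\tilde\eta_j-\eta_j)\big\}\ge-\frac32\tau^2.$$

Here we used $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. With (B.1) and (B.4), this gives $\mathbb E_T\ln(T/t_J)(x)\ge-5/n$. Adding (B.3) proves the first inequality in (B.2).

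By the Cauchy-Schwarz inequality,

$$\int\frac{T^2}{\hat s_m}\le\sum_{j\in J}\frac{\tilde q_j^2}{q_j}\int\frac{\tilde\psi_j^2}{\psi_j}.$$

Each integral on the right is at most $e^{1/n}$ by Lemma C.1(iii). The second inequality in (B.2) now follows from (B.5).

*Counting.* The density $T$ is described by at most $D$ rounded numbers: $K-1$ ratios (set to zero outside $J$) and the component parameters. The number of possible values is at most $N+1$ for a ratio, $8a\sqrt{n\alpha}+3$ for a mean coordinate, and $8\Lambda\alpha\sqrt n+3$ for a precision entry. For $\omega^{-2}$ it is at most $8\Lambda\sqrt{nQ}+3$. The total is therefore at most

$$(AD\sqrt n/2)^D\sqrt Q=2^{-D}e^{L(m)}/V_\alpha.\qquad\square$$

### B.3. Control of the level sets of likelihood ratios

The level set $\{\ln(f/t)>b\}$ can be described at a cost of order $\ln(AB/b)$ per parameter. This cost does not depend on the dimension, and it decreases as $b$ grows.

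**Proposition B.4.** *Let $8\le b\le B$. Let $f=\sum_{k\le K}p_k\phi_k\in\mathcal S_m$, and let $m'=(K',\mathbf v')$ be any index, with associated $\alpha'$ and $D'$. Suppose that $K,K'\le e^B$. There is a family $\mathcal C$ of Borel sets with*

$$\ln|\mathcal C|\le\ln K+CD'\ln(AB/b)$$

*and the following property. For every $t\in\bar{\mathcal S}_{m'}$, there are $G\in\mathcal C$ and a Borel set $E$ such that $f(E)\le e^{-2B}$ and*

$$\{\ln(f/t)>b\}\subset G\cup E,\qquad G\subset\{\ln(f/t)>b/4\}\cup E.$$

*Proof.* We use the distance $d_B$ of Appendix C.2, and put $\delta=b/(512\Lambda B)$. Call a possible component $\psi$ of $\bar{\mathcal S}_{m'}$ *near* if $\int\sqrt{\psi\phi_k}\ge e^{-10B}$ for some $k$. By Lemma C.1(i), the near components form a union of $K$ sets of $d_B$-diameter at most $128\Lambda$.

*Nets.* A component has three blocks of parameters: its mean on $\mathbf v'$, its precision matrix on $\mathbf v'$, and the matrix $\omega^{-2}I_{Q-\alpha'}$ (absent if $\alpha'=Q$). Equip the first with the norm $|\cdot|/\sqrt B$, and the other two with $\|\cdot\|\vee(\|\cdot\|_F/\sqrt B)$. For each block, take a $\delta/2$-net, of minimal size, inside the set of values that the block takes on near components.

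Recall that a set of diameter $r$ in a normed space of dimension $d$ contains a $\delta/2$-net with at most $(1+4r/\delta)^d$ points. The third block has dimension one, so its net has at most $K\cdot CA^2B/b$ points.

Each of the first two blocks has some dimension $d\ge\alpha'$, and its net has at most $(CA^2B/b)^d$ points. Indeed, if $\alpha'>B$, the factor $K$ is at most $e^d$. If $\alpha'\le B$, the whole range of the block has diameter at most $2(a+1)$, and no factor $K$ is needed.

*Approximation.* Given $t=\sum_{j\le K'}q_j\psi_j$, let $J$ be the set of $j$ such that $\psi_j$ is near and $q_j\ge e^{-20B}$. For $j\in J$, replace each block of $\psi_j$ by a closest net point, using the same point for a shared block. This gives a Gaussian density $\psi'_j$ with precision spectrum in $[1/(2\Lambda),2]$ and $d_B(\psi_j,\psi'_j)\le\delta$. Also choose $q'_j\in\{e^{-ib/8}:0\le i\le160B/b\}$ with $|\ln(q_j/q'_j)|\le b/8$. Define

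$$t'=\sum_{j\in J}q'_j\psi'_j,\qquad G=\{t'<e^{-5b/8}f\}.$$

The weights and blocks have total dimension at most $D'+1$. The family $\mathcal C$ of all such sets $G$ therefore has the announced size.

*Exceptional set.* For $j\notin J$, let $E_j=\{q_j\psi_j>e^{-3B}f\}$. Since $\sqrt f\le\sum_k\sqrt{\phi_k}$, we have $\int\sqrt{q_j\psi_jf}\le Ke^{-10B}\le e^{-9B}$. Markov's inequality gives $f(E_j)\le e^{-7B}$.

For $j\in J$, let

$$E_j=\{|\ln(\psi_j/\psi'_j)|>b/8\}\cap\{\psi_j+\psi'_j>e^{-3B}f\}.$$

Apply Lemma C.1(ii) under $\psi_j$ and under $\psi'_j$. This gives $f(E_j)\le2e^{3B}e^{-10B}$. Thus $E=\bigcup_jE_j$ satisfies $f(E)\le2K'e^{-7B}\le e^{-2B}$.

*Inclusions.* Outside $E$, a termwise comparison gives

$$t'\le e^{b/4}t+e^{-2B}f,\qquad t\le e^{b/4}t'+e^{-2B}f.$$

If $t<e^{-b}f$, then $t'<2e^{-3b/4}f\le e^{-5b/8}f$, because $e^{b/8}\ge2$. If $t'<e^{-5b/8}f$, then $t<2e^{-3b/8}f\le e^{-b/4}f$. □

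## C. Results for multivariate Gaussian densities

### C.1. Proof of Theorem 2.1

The proof rescales the Föllmer drift. The idea of perturbing this drift to exploit a lower bound on the Hessian of a log-density comes from Eldan and Lee [11].

After an affine change of variables, $\phi$ is the standard Gaussian density and the precision matrices of $t$ are $\preceq\varrho I$. A sum of log-convex functions is log-convex, so $\ln t+\varrho|x|^2/2$ is convex. With $g=\ln(\phi/t)$, the function $g-(\varrho-1)|x|^2/2$ is therefore concave. Also, $|g|$ grows at most quadratically.

Let $h=\mathrm{KL}(u,\phi)$. We use two facts from Lehec [19].

- If $W$ is a Brownian motion and $U$ is an adapted drift, the law of $W+U$ has relative entropy at most $\frac12\mathbb E\int|\dot U|^2$ with respect to Wiener measure [19, Proposition 1].
- On a suitable filtered space, there are such $W$ and $U$ for which $W_1+U_1$ has density $u$ and $\frac12\mathbb E\int|\dot U|^2=h$. This is Föllmer's theorem [19, Theorem 2 and Lemma 10].

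Take this pair $(W,U)$. Then $\mathbb E|U_1|^2\le2h$. For real $z$, let $u_z$ be the law of $W_1+zU_1$. The first fact, applied to $zU$, gives $\mathrm{KL}(u_z,\phi)\le z^2h$. Define the finite function

$$F(z)=z^2h+\mathbb E\,g(W_1+zU_1).$$

Then

$$F(z)\ge\mathrm{KL}(u_z,t)\ge0,\qquad F(0)=\mathrm{KL}(\phi,t),\qquad F(1)=\mathrm{KL}(u,t).$$

Moreover, $F(z)-\varrho hz^2$ is concave, since $(\varrho-1)\mathbb E|U_1|^2/2\le(\varrho-1)h$. For each $z_0$ there is therefore a real number $c$ such that

$$0\le F(z_0+z)\le F(z_0)+cz+\varrho hz^2\qquad\text{for all }z\in\mathbb R.$$

The quadratic on the right is nonnegative, so $c^2\le4\varrho hF(z_0)$. It follows that $\sqrt{F(z_0\pm1)}\le\sqrt{F(z_0)}+\sqrt{\varrho h}$. Taking $z_0=0$ and $z_0=1$ proves the theorem. □

### C.2. Affinity and ratio of two Gaussian densities

Let $\psi$ and $\psi'$ be Gaussian densities with means $\eta,\eta'$ and precision matrices $\Omega,\Omega'$, both with spectrum in $[1/(2\Lambda),2]$. Put $\Xi=\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}$. For $B\ge2$, define

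$$d_B(\psi,\psi')=\max\Big\{\frac{|\eta-\eta'|}{\sqrt B},\ \frac{\|\Omega-\Omega'\|_F}{\sqrt B},\ \|\Omega-\Omega'\|\Big\}.$$

**Lemma C.1.**

*(i) If $\int\sqrt{\psi\psi'}\ge e^{-10B}$, then $d_B(\psi,\psi')\le64\Lambda$.*

*(ii) If $d_B(\psi,\psi')\le\delta\le1/(4\Lambda)$, then $\psi\big(|\ln(\psi/\psi')|>64\Lambda\delta B\big)\le e^{-10B}$.*

*(iii) If $\|\Xi\|\le1/4$, then $\ln\int\psi'^2/\psi\le\|\Xi\|_F^2+\frac32(\eta'-\eta)^\top\Omega(\eta'-\eta)$.*

*Proof.* Let $\xi_1,\dots,\xi_Q$ be the eigenvalues of $\Xi$. They satisfy $0<1+\xi_i\le4\Lambda$.

(i) A Gaussian integration (see [21, Proposition C.3]) gives

$$-\ln\int\sqrt{\psi\psi'}=\frac14(\eta-\eta')^\top(\Omega^{-1}+\Omega'^{-1})^{-1}(\eta-\eta')-\frac14\sum_i\ln\Big(1-\frac{\xi_i^2}{(2+\xi_i)^2}\Big).$$

The right-hand side is at least $|\eta-\eta'|^2/(16\Lambda)+\|\Xi\|_F^2/(100\Lambda^2)$. Conclude with $\|\Omega-\Omega'\|_F\le2\|\Xi\|_F$ and $\|\Omega-\Omega'\|\le2$.

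(ii) Write $x=\eta+\Omega^{-1/2}Z$, where $Z$ is standard Gaussian under $\psi$. Then

$$\ln\frac\psi{\psi'}(x)=\mathrm{KL}(\psi,\psi')+\frac12(Z^\top\Xi Z-\operatorname{tr}\Xi)+v^\top Z,\qquad v=\Omega^{-1/2}\Omega'(\eta-\eta').$$

We have $\|\Xi\|\le2\Lambda\delta\le1/2$, $\|\Xi\|_F\le2\Lambda\delta\sqrt B$ and $|v|\le3\Lambda\delta\sqrt B$. Also,

$$\mathrm{KL}(\psi,\psi')\le\tfrac12\|\Xi\|_F^2+\delta^2B\le\Lambda\delta B.$$

By diagonalization, the logarithmic moment generating function of $\pm(Z^\top\Xi Z-\operatorname{tr}\Xi)$ is at most $\theta^2\|\Xi\|_F^2/(1-2\theta\|\Xi\|)$ for $0\le2\theta\|\Xi\|<1$. Apply the sub-gamma tail bound [4, Section 2.4] to the quadratic term, and the Gaussian tail bound to the linear term. With probability at least $1-4e^{-z}$, the sum of their absolute values is at most

$$\|\Xi\|_F\sqrt z+\|\Xi\|z+|v|\sqrt{2z}.$$

For $z=11B$, this is at most $43\Lambda\delta B$, and $4e^{-z}\le e^{-10B}$.

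(iii) Let $z_i$ be the coordinates of $\Omega^{1/2}(\eta'-\eta)$ in an orthonormal eigenbasis of $\Xi$. A Gaussian integration gives

$$\ln\int\frac{\psi'^2}\psi=\sum_i\Big\{\frac12\ln\Big(1+\frac{\xi_i^2}{1+2\xi_i}\Big)+\frac{1+\xi_i}{1+2\xi_i}z_i^2\Big\}\le\sum_i\Big(\xi_i^2+\frac32z_i^2\Big).\qquad\square$$
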